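\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\DeclareMathOperator{\off}{off}

\title{Sharp Approximation of Radial Kernel Matrices at All Orders in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study radial kernel matrices of $N$ points drawn from a mixture in $\R^n$ whose components are only assumed to have exponential concentration. Cohen-Steiner and De Vitis approximated each block of such a matrix by a row constant matrix plus a column constant matrix. We show that this is the order zero case of a hierarchy of low rank approximations, and we prove error bounds at every order that are sharp up to constants. At order zero, the sampling error drops from $\sqrt{n\log N/N}$ to $1/N$, and the logarithms disappear from the bound for data on a sphere. On the sphere, each further order gains a factor $\sqrt n$, even for kernels that oscillate on the scale at which distances fluctuate. We deduce that the distance operator of any concentrated distribution with variance $\Theta(n)$ has a spectral gap at every polynomial degree. We also lower the separation needed to cluster by covariance matrices from $n^{-1/6}\log^{5/3}n$ to the optimal $n^{-1/2}$.
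\end{abstract}

\section{Introduction}

A radial kernel matrix records the values $h(\|x-y\|)$ over all pairs of points in a sample. When the sample comes from a mixture, one would like to know which features of the components can be read from the spectrum of this matrix, and how many points are needed to see them. We consider these questions for $N$ points in $\R^n$, with $n$ large.

Most of the known answers rely on independent coordinates or on symmetry. For $N$ proportional to $n$, El Karoui \cite{EK} showed that the matrices of the kernels $f(\|x-y\|^2/n)$ and $f(\ip xy/n)$ can be linearized in operator norm when the data are linear images of vectors with independent entries. For $N$ of order $n^q$ and uniform data on the sphere, Ghorbani et al.\ \cite{GMMM} used spherical harmonics to obtain an approximation of degree $\lfloor q\rfloor$. For more general data, Donhauser et al.\ \cite{DWY} reached degree $\lfloor 2q\rfloor$, and Pandit et al.\ \cite{PWZ} treated $q=2$ under a Gaussian moment matching condition. Kaushik et al.\ \cite{KRM} recently reached degree $\lfloor 4q/3\rfloor$ for anisotropic Gaussians, and degree $\lfloor q\rfloor$ for isotropic ones with coefficients depending on the norms of the points. Their tool is a general bound on random kernel matrices that involves logarithmic factors. The narrower kernels $f(\ip xy/\sqrt n)$ are harder to handle, since the terms of their Taylor series do not become smaller as $n$ grows. Their norms were determined for independent coordinates in \cite{FM,KNH}. For Lipschitz kernels and mixtures, Amini and Razaee \cite{AR} bounded the deviation of the matrix from its expectation, by $O(\|h'\|_\infty)$ in our normalization.

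Cohen-Steiner and De Vitis \cite{CD} took a different route, assuming only that Lipschitz functions concentrate on each component. Their main theorem approximates the kernel, on each pair of components, by a function of $x$ plus a function of $y$. For data on a sphere it applies to narrow kernels as well, which led them to an algorithm that separates components by their covariances. To our knowledge, theirs is the strongest published approximation in this generality.

In this paper we strengthen that theorem under the same assumptions on the mixture. For each $d\ge0$ we construct an approximation of rank $O(n^d)$ per block, equal to theirs when $d=0$. Our bounds hold for all $N$, have no logarithmic factors, and do not depend on the number or the weights of the components. For suitable kernels, they are attained by every concentrated distribution with variance $\Theta(n)$. As applications, we remove a logarithmic factor from a spectral gap estimate, as predicted in \cite{CD}, and we obtain the optimal separation for covariance based clustering.

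Sections \ref{sec:main} and \ref{sec:cov} state the results, and the later sections prove them. We write $f\lesssim g$ or $f=O(g)$ when $f\le Cg$, where $C$ depends only on $d$, on the constants in the hypotheses, and on any fixed orders of moments or derivatives involved. The symbols $\Omega$ and $\Theta$ are used in the same way.

\section{Kernels on concentrated mixtures}\label{sec:main}

A probability measure on $\R^n$ has \emph{$O(1)$-concentration} if every $1$-Lipschitz function differs from its median by $t$ or more with probability $O(e^{-\Omega(t)})$. Examples include Gaussians with bounded covariance and, more generally, measures with a bounded Poincar\'e constant.

\subsection{Main result}

Let $\mu_1,\dots,\mu_k$ have $O(1)$-concentration, and let $m_i$ be their means. Let $R$ be the smallest of the radii $(\E_{\mu_i}\|x-m_i\|^2)^{1/2}$. We assume $R\ge1$. The sample $X=(x_1,\dots,x_N)$, with $N\ge2$, is drawn independently from the mixture $\sum_iw_i\mu_i$, and $i(s)$ is the component of $x_s$. For a Lipschitz function $h:\R_+\to\R$, the matrix $\Phi_h(X)$ has entries $h(\|x_s-x_t\|)/N$.

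More generally, a \emph{kernel} is a family of functions $K=(K_{ij})$, and $K(X)$ is the matrix with entries $K_{i(s)i(t)}(x_s,x_t)/N$. The kernel is \emph{symmetric} if $K_{ij}(x,y)=K_{ji}(y,x)$. We write $\off M$ for a matrix $M$ with its diagonal set to zero, $\|M\|$ for the operator norm, and $\rms M=(\E\|M\|^2)^{1/2}$.

The approximation used in \cite{CD} is
\begin{equation}\label{eq:A0}
A^0_{ij}(x,y)=\E h(\|x-y'\|)+\E h(\|x'-y\|)-\E h(\|x'-y'\|),
\end{equation}
where $x'\sim\mu_i$ and $y'\sim\mu_j$ are independent. Theorem 1 of \cite{CD} states that for a Poisson number of points with mean $N$, with probability as close to one as desired,
\begin{equation}\label{eq:CD}
\|\Phi_h(X)-A^0(X)\|\lesssim c_h+\|h\|_\infty\sqrt{\frac{n\log N}{N}},
\end{equation}
where
\[
c_h=\sup_{r\ge R/2}\Big(|h''(r)|+\frac{|h'(r)|}r\Big)+\varepsilon_h,\qquad
\varepsilon_h=\|h'\|_\infty e^{-\Omega(R)}.
\]
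We call the mixture \emph{spherical} if the $\mu_i$ are supported on the sphere $S$ with center $0$ and radius $\sqrt n$, and $\|m_i\|=O(1)$. Norms of $h$ and $h'$ are then taken over $[0,2\sqrt n]$. In this case, \cite{CD} replaces $c_h$ by
\[
c_h'=\sup_{r\ge R/\Theta(\log R)}\frac{\log^2(R)|h''(r)|+|h'(r)|}{r}+\frac{\|h'\|_\infty}{R}.
\]

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in the $n+1$ quantities formed by the coordinates of $x$ and $\|x\|^2$. A symmetric kernel $A$ has \emph{order $d$} if each $A_{ij}$ is the sum of a function that lies in $\mathcal P_d$ as a function of $x$ and a function that lies in $\mathcal P_d$ as a function of $y$. Each block of $A(X)$ then has rank at most $2\binom{n+d+1}{d}$. The kernel $A^0$ has order $0$.

Put $h_0=h$ and $h_{l+1}(r)=h_l'(r)/r$. Let $\rho_{ij}^2=\E\|x-y\|^2$ for independent $x\sim\mu_i$ and $y\sim\mu_j$. Let $J$ be the set of $r>0$ such that $\frac12\le r^2/\rho_{ij}^2\le\frac32$ for some $i,j$, and note that $J\subset[R,\infty)$. Define
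\[
c_{h,d}=\sup_{r\in J}\sum_{l=0}^{d+1}r^{2l}|h_{d+1+l}(r)|,\qquad
s_{h,d}=\sup_{r\in J}r^{d+1}|h_{d+1}(r)|,
\]
\[
s'_{h,d}=\max_{d+1\le l\le 4d+1}\ \sup_{n\le r^2\le 3n}r^l|h_l(r)|.
\]
Whenever one of these quantities is used, the derivatives in it are assumed to exist and be continuous on the indicated range.

\begin{theorem}\label{thm:main}
For every $d\ge0$ there is a kernel $A$ of order $d$ such that, for all $N$,
\[
\rms{\off(\Phi_h(X)-A(X))}\lesssim c_{h,d}+\frac{s_{h,d}}{\sqrt N}+\varepsilon_h.
\]
If the mixture is spherical, there is a kernel $A$ of order $d$ such that, for all $N$,
\[
\rms{\off(\Phi_h(X)-A(X))}\lesssim s'_{h,d}\Big(\frac1{n^{(d+1)/2}}+\frac1{\sqrt N}\Big)+\varepsilon_h.
\]
In both cases one can take $A=A^0$ when $d=0$. Moreover, the same bounds, without the terms in $N$, hold for the norm of the integral operator from $L^2(\mu_j)$ to $L^2(\mu_i)$ with kernel $h(\|x-y\|)-A_{ij}(x,y)$.
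\end{theorem}

The diagonal is left out because it involves $h(0)$, which is unrelated to the behavior of $h$ at typical distances. Putting it back for $d=0$ gives a direct comparison with \eqref{eq:CD}.

\begin{corollary}\label{cor:zero}
We have
\[
\rms{\Phi_h(X)-A^0(X)}\lesssim c_h+\frac{\|h\|_\infty}{N}.
\]
If the mixture is spherical, then for every $C^1$ function $h$,
\[
\rms{\Phi_h(X)-A^0(X)}\lesssim \frac{\|h'\|_\infty}{\sqrt{\min(n,N)}}+\frac{\|h\|_\infty}{N}.
\]
\end{corollary}

The bound \eqref{eq:CD} is only informative for $N\ge n$, since its left side never exceeds $4\|h\|_\infty$. In that range, the corollary replaces $\sqrt{n\log N/N}$ by $1/N$ in both cases. It also deletes the whole supremum from $c_h'$.

To illustrate the higher orders, let $f$ be a fixed smooth function with bounded derivatives. For the narrow kernel $f(\ip xy/\sqrt n)$ on a spherical mixture we have $s'_{h,d}=O(1)$, so the error at order $d$ is $O(n^{-(d+1)/2}+N^{-1/2})$. For the Gaussian kernel $e^{-r^2/n}$, if all the $\rho_{ij}$ are $\Theta(\sqrt n)$, the error is $O(n^{-(d+1)}+n^{-(d+1)/2}N^{-1/2})$.

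\subsection{Distance matrices and optimality}

Take $h(r)=r$ and components with radii $\Theta(\sqrt n)$. Then $c_{h,d}=O(n^{-d-1/2})$ and $s_{h,d}=O(n^{-d/2})$. At order zero, the error $O(1/\sqrt n)$ is thus reached with $n$ points, where \cite{CD} uses $n^3\log n$. For a single component, \cite{CD} also found a gap of ratio $\Omega(n)$ after the first singular value. We show that such a gap occurs at every degree, and that narrow kernels have a similar sequence of gaps.

\begin{theorem}\label{thm:stair}
Fix $d\ge1$, and consider a single component $\mu$ in one of the following settings:
\begin{enumerate}
\item[(i)] $R=\Theta(\sqrt n)$, $h(r)=r$, and $\gamma=n^{(1-d)/2}$;
\item[(ii)] $\mu$ is spherical, $h(\|x-y\|)=\cos(\frac\pi4+t\ip xy/\sqrt n)$ with $n^{-1/2}\le t\le c$, and $\gamma=t^d$.
\end{enumerate}
For suitable constants $c,C>0$ and all $n\ge C$, the singular values of the operator $T$ on $L^2(\mu)$ with kernel $h(\|x-y\|)$ satisfy
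\[
\sigma_m(T)=\Theta(\gamma n^{-d/2})\qquad\text{for }Cn^{d-1}\le m\le cn^d.
\]
Furthermore, every kernel $A\in L^2(\mu\otimes\mu)$ of rank at most $cn^d/2$ satisfies
\[
\rms{\off(\Phi_h(X)-A(X))}=\Omega\Big(\gamma\big(n^{-d/2}+N^{-1/2}\big)\Big).
\]
\end{theorem}

The last quantity equals the upper bound of Theorem \ref{thm:main} at order $d-1$. So both parts of that theorem are sharp at every order and every sample size, even if much larger ranks are allowed.

\section{Clustering by covariance}\label{sec:cov}

For spherical mixtures, the order zero approximation can be taken to be block constant. Let $B_{ij}$ be the constant $\E h(\|x-y\|)$, for independent $x\sim\mu_i$ and $y\sim\mu_j$.

\begin{theorem}\label{thm:block}
For a spherical mixture and a $C^1$ function $h$,
\[
\rms{\Phi_h(X)-B(X)}\lesssim \frac{\|h'\|_\infty}{\sqrt{\min(n,N)}}+\frac{\|h\|_\infty}{N}.
\]
Also, the operator from $L^2(\mu_j)$ to $L^2(\mu_i)$ with kernel $h(\|x-y\|)$ has second singular value $O(\|h'\|_\infty/\sqrt n)$.
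\end{theorem}

Except for one cosine kernel, Theorem 2 of \cite{CD} requires even components, a Poincar\'e inequality and three derivatives. For $h(r)=f(r^2/\sqrt n)$, Corollary 4 of \cite{CD} bounds the second singular value by $O(\log^3n/\sqrt n)$, and its authors expected the logarithm to be unnecessary. Since $\|h'\|_\infty\le4\|f'\|_\infty$, Theorem \ref{thm:block} confirms this.

We now turn to clustering. The components have $O(1)$-concentration and means of norm $O(1)$, but need not lie on $S$. As in \cite{CD}, we treat $k$ and the weights as constants here. Let
\[
\Sigma_i=\E_{\mu_i}xx^T,\qquad \Delta=\frac1{\sqrt n}\min_{i\ne j}\|\Sigma_i-\Sigma_j\|_F.
\]
The parameter of \cite{CD} is defined with matrices normalized by their traces, which are assumed to be $\Theta(n)$. It is $O(\Delta)$, because $\|\Sigma_j\|_F\lesssim\sqrt n$ and $|\mathrm{tr}(\Sigma_i-\Sigma_j)|\le\sqrt n\|\Sigma_i-\Sigma_j\|_F$. For $N\ge k$, we use the following algorithm.
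\begin{enumerate}
\item Form the matrix $\Phi$ with entries $\ip{x_s}{x_t}^2/N$ for $s\ne t$, and with zero diagonal.
\item Obtain $\Phi_+$ by keeping those of the $k$ largest eigenvalues of $\Phi$ that are positive, and setting all other eigenvalues to zero.
\item Run a constant factor approximation algorithm for $k$-means on the rows of $(N\Phi_+)^{1/2}$.
\end{enumerate}

\begin{theorem}\label{thm:cluster}
The expected fraction of misclassified points is
\[
O\Big(\frac1{n\Delta^2}+\frac1{\sqrt N\,\Delta^2}\Big).
\]
In particular, it is $O(L^{-2})$ if $\Delta\ge Ln^{-1/2}$ and $N\ge L^4\Delta^{-4}$.
\end{theorem}

Theorem 3 of \cite{CD} requires $\Delta=\Omega(n^{-1/6}\log^{5/3}n)$ and $n^2\Delta^{-2}\log(n/\Delta)$ points. The threshold $n^{-1/2}$ is optimal: by Pinsker's inequality, $\mathcal N(0,I)$ and $\mathcal N(0,I+M)$ are at total variation distance $O(\|M\|_F)$. We do not prove a lower bound on the sample size.

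The steps of the algorithm are not new. Deleting the diagonal of a Gram matrix is analyzed in \cite{AFW}, and the lift $x\mapsto xx^T$ is used for Gaussians in \cite{JV}. Kernel methods that distinguish Gaussian covariances are studied in \cite{KC}. Separation by covariances has also been considered under anti-concentration assumptions \cite{BKRTV} and for two log-concave components \cite{BX}. What Theorem \ref{thm:cluster} adds is the above rate under concentration alone.

\section{Proof of Theorem \ref{thm:main}}

We subtract from the kernel, in each variable, the polynomial that has the same average derivatives up to order $d$. Concentration shows that the remainder is small as an operator from $L^{q'}$ to $L^q$, where $q$ is large and $1/q+1/q'=1$. We then prove that a bound of this kind passes to a finite sample with no logarithmic loss.

Put $D=d+1$. The norm of a tensor is the Euclidean norm of its entries, square brackets denote contraction, and $\|\cdot\|_q$ is the $L^q$ norm. A random variable has \emph{bounded moments} if its $L^q$ norm is $O(1)$ for each fixed $q$.

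\subsection{Concentration of smooth functions}

Call a probability measure $\nu$ on $\R^{n'}$ \emph{tame} if the distance to any Borel set of measure at least $1/4$ has bounded moments. A measure with $O(1)$-concentration is tame, because such a distance is $1$-Lipschitz and vanishes with probability at least $1/4$. Fix a closed convex set $\mathcal C$ containing the support of $\nu$, and let
\[
|F|_m=\sup\big\{|\nabla^mF(x)[u_1,\dots,u_m]|:\ x\in\mathcal C,\ \|u_l\|\le1\big\}.
\]

Higher order concentration is usually derived from Sobolev or Poincar\'e inequalities \cite{AW,GS}. The next lemma is a substitute for these. Arguments of the same kind appear in \cite{Ad} for quadratic forms and in \cite{Lo}.

\begin{lemma}\label{lem:jet}
If $\nu$ is tame, $m\ge1$ and $F$ is $C^m$, then
\[
\|F-\E F\|_q\lesssim\sum_{a=1}^{m-1}\|\nabla^aF\|_2+|F|_m.
\]
\end{lemma}
\begin{proof}
Let $\Lambda$ be the right side and $M$ a median of $F$. Let $G$ be the set of points of $\mathcal C$ at which $F\le M$ and $\sum_{a=1}^{m-1}\|\nabla^aF\|\le4\Lambda$. By Markov's inequality, $\nu(G)\ge1/4$. Taylor's formula at points of $G$ gives $F(x)-M\lesssim\Lambda(1+\mathrm{dist}(x,G))^m$ for $x\in\mathcal C$. Hence $\|(F-M)_+\|_q\lesssim\Lambda$. The same applies to $-F$, and $\|F-\E F\|_q\le2\|F-M\|_q$.
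\end{proof}

In the rest of this subsection, either the functions are polynomials or the measures have compact support, so derivatives and integrals may be exchanged freely. There is a unique polynomial $\Pi F$ of degree at most $d$ such that
\[
\E\nabla^a(F-\Pi F)=0\qquad(0\le a\le d),
\]
since these equations are triangular in its coefficients. This projector is classical in approximation theory, see \cite{Ve}. Put $QF=F-\Pi F$. For $d=0$, the operator $Q$ subtracts the mean.

\begin{lemma}\label{lem:Q}
If $\nu$ is tame, $m\ge D$ and $F$ is $C^m$, then
\begin{equation}\label{eq:Qbound}
\|QF\|_q\lesssim\sum_{a=D}^{m-1}\|\nabla^aF\|_2+(n')^{d/2}|F|_m.
\end{equation}
Moreover, let $Z_0,\dots,Z_d$ have law $\nu$ and let $t_0,\dots,t_d$ be uniform in $[0,1]$, all independent. Put $z_0=x$, $\xi_l=z_l-Z_l$, $z_{l+1}=Z_l+t_l\xi_l$, and $x^*=z_D$. Then
\begin{equation}\label{eq:Qformula}
QF(x)=\E\,\nabla^DF(x^*)[\xi_0,\dots,\xi_d].
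\end{equation}
\end{lemma}
\begin{proof}
Let $G=QF$, so that $\nabla^aG=\nabla^aF$ for $a\ge D$. For $1\le a\le d$, the $(n')^a$ entries of $\nabla^aG$ have mean zero. Apply Lemma \ref{lem:jet} to each of them, with $m-a$ in place of $m$, and sum the squares:
\[
\|\nabla^aG\|_2\lesssim\sum_{b=a+1}^{m-1}\|\nabla^bG\|_2+(n')^{a/2}|F|_m.
\]
By descending induction on $a$, these norms are bounded by the right side of \eqref{eq:Qbound}. Applying Lemma \ref{lem:jet} to $G$ then proves \eqref{eq:Qbound}.

A function $H$ with mean zero satisfies $H(x)=\E(H(x)-H(Z_0))=\E\nabla H(z_1)[\xi_0]$. Using this for $G$, and then successively for the entries of $\nabla G,\dots,\nabla^dG$, gives \eqref{eq:Qformula}.
\end{proof}

Now let $x$ and $y$ be independent, with tame laws supported in $\mathcal C$. For a function $\varphi$ on $\R$ and a number $\rho>0$, let
\begin{equation}\label{eq:K}
\kappa(x,y)=\varphi(\ip xy/\rho),\qquad K=Q_xQ_y\kappa.
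\end{equation}
Each $Q$ acts on the indicated variable and uses its law. The two operators commute. For symmetric tensors $U$ and $V$ of orders $a$ and $b$, Leibniz's rule gives
\begin{equation}\label{eq:mixed}
\nabla_x^a\nabla_y^b\kappa\,[U,V]=\sum_{e=0}^{\min(a,b)}e!\binom ae\binom be
\frac{\varphi^{(a+b-e)}(\ip xy/\rho)}{\rho^{a+b-e}}
\big\langle U[y^{\otimes(a-e)}],V[x^{\otimes(b-e)}]\big\rangle.
\end{equation}

Suppose that $\varphi$ is $C^{2D}$, and apply \eqref{eq:Qformula} in both variables. Write $y^*$ and $\eta_l$ for the analogues of $x^*$ and $\xi_l$. We find that $K(x,y)$ is the expectation, over the auxiliary variables, of a sum of $O(1)$ terms of the form
\begin{equation}\label{eq:terms}
\varphi^{(l)}(\ip{x^*}{y^*}/\rho)\ \pi_1\cdots\pi_l,\qquad D\le l\le2D.
\end{equation}
Each factor $\pi$ has one of the forms $\ip{\xi_a}{\eta_b}/\rho$, $\ip{\xi_a}{y^*}/\rho$ or $\ip{x^*}{\eta_b}/\rho$. When $l=D$, only the first form occurs. Note that $x^*$ is a convex combination of $x$ and the $Z_l$, and each $\xi_a$ is a difference of two such combinations.

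We write $T_Kg(x)=\E_yK(x,y)g(y)$.

\begin{lemma}\label{lem:two}
Let $m\ge D$ and let $\varphi$ be $C^{2m-1}$. Then
\[
\|T_Kg\|_q\lesssim\big(\Lambda_1+(n')^{d/2}(\Lambda_2+\Lambda_3)\big)\|g\|_{q'},
\]
where
\begin{align*}
\Lambda_1&=\sup\ \E\,\nabla_x^a\nabla_y^b\kappa(x,y)[U(x),V(y)],\\
\Lambda_2&=\sup\ |G_U|_m,\qquad G_U(y)=\E_x\nabla_x^a\kappa(x,y)[U(x)],\\
\Lambda_3&=\sup\ \big\|Q_y\nabla_x^m\kappa(x,\cdot)[u_1,\dots,u_m]\big\|_q.
\end{align*}
The first two suprema are over $D\le a,b<m$ and fields $U,V$ of symmetric tensors with unit $L^2$ norm. They are zero if $m=D$. The third is over $x\in\mathcal C$ and unit vectors $u_l$.
\end{lemma}
\begin{proof}
Assume $\|g\|_{q'}=1$ and let $F(x)=\E_y\,g(y)Q_y\kappa(x,y)$, so that $T_Kg=QF$. H\"older's inequality gives $|F|_m\le\Lambda_3$. By duality,
\[
\|\nabla^aF\|_2=\sup_U\E\,g\,QG_U\le\sup_U\|QG_U\|_q.
\]
By duality again, $\|\nabla^bG_U\|_2\le\Lambda_1$ for $D\le b<m$. It remains to apply \eqref{eq:Qbound} to $G_U$ and then to $F$.
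\end{proof}

\subsection{Decomposition of the kernel}\label{sec:dec}

Let $(\lambda,\sigma)=(c_{h,d},s_{h,d})$ for the first part of Theorem \ref{thm:main}, and let $(\lambda,\sigma)=(s'_{h,d}n^{-D/2},s'_{h,d})$ for the second.

\begin{proposition}\label{prop:dec}
We can write $h(\|x-y\|)=A_{ij}(x,y)+K_{ij}(x,y)+E_{ij}(x,y)$, where $A$ has order $d$, and $K$ is symmetric with finite moments of all orders. For each fixed $q\ge2$, with $x\sim\mu_i$ and $y\sim\mu_j$:
\begin{enumerate}
\item[(a)] $\|T_{K_{ij}}g\|_q\lesssim\lambda\|g\|_{q'}$ for all $g$;
\item[(b)] $\|K_{ij}(\cdot,y)\|_q\lesssim\sigma+\lambda W_{ij}(y)$, where $W_{ij}$ has bounded moments;
\item[(c)] $\|E_{ij}\|_2\lesssim\lambda+\varepsilon_h$.
\end{enumerate}
For $d=0$ we can take $A=A^0$.
\end{proposition}

We prove the general case here, and the spherical case in Section \ref{sec:sph}.

\paragraph{Reduction to an inner product.}
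Fix $i,j$ and let $\rho=\rho_{ij}\ge R\ge1$. Put $\bar x=x-m_i$, $\bar y=y-m_j$, and
\[
\alpha(x)=\frac{\|x-m_j\|^2-\E\|x-m_j\|^2}{2\rho},\qquad
\beta(y)=\frac{\|y-m_i\|^2-\E\|y-m_i\|^2}{2\rho}.
\]
Lift the points to $\R^{n+2}$ by $\hat x=(\bar x,\alpha(x),\rho)$ and $\hat y=(-\bar y,\rho,\beta(y))$. Then
\begin{equation}\label{eq:tau}
\tau(x,y):=\frac{\|x-y\|^2-\rho^2}{2\rho}=\alpha(x)+\beta(y)-\frac{\ip{\bar x}{\bar y}}\rho=\frac{\ip{\hat x}{\hat y}}\rho.
\end{equation}
If $\|x-x'\|=\delta$, then $\|\hat x-\hat x'\|\le\delta(1+(\|x-m_j\|+\delta)/\rho)$. Since $\|x-m_j\|/\rho$ has bounded moments, the law of $\hat x$ is tame, and so is that of $\hat y$. By Lemma \ref{lem:jet}, the centered coordinates $\alpha$ and $\beta$ have bounded moments. Hence so do $\|\hat x\|/\rho$ and $\|\hat y\|/\rho$. Given $y$, the $L^q$ norm of $\ip{\bar x}{\bar y}$ is $O(\|\bar y\|)$, so $\tau$ has bounded moments too.

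The distance $r=\|x-y\|$ is $1$-Lipschitz in each variable. Thus $r-\E_yr$ and $\E_yr-\E r$ have exponential tails, and $|\E r-\rho|=O(1)$. As $|\tau|>\rho/4$ forces $|r-\rho|\ge\rho/5$, we get
\begin{equation}\label{eq:tail}
\mathbb P(|\tau|>\rho/4)\lesssim e^{-\Omega(\rho)}.
\end{equation}

Let $f(\tau)=h(\sqrt{\rho^2+2\rho\tau})$, so that $h(r)=f(\tau)$ and $f^{(l)}(\tau)=\rho^lh_l(r)$. The numbers $M_l=\sup_{|\tau|\le\rho/4}|f^{(l)}(\tau)|$ satisfy
\begin{equation}\label{eq:M}
M_1\lesssim\|h'\|_\infty,\qquad M_D\lesssim\sigma,\qquad M_l\lesssim\lambda\rho^{2D-l}\quad(D\le l\le2D).
\end{equation}
The Landau--Kolmogorov inequality, applied on subintervals of length $t/2$, gives
\begin{equation}\label{eq:LK}
M_l\lesssim t^{a-l}M_a+t^{b-l}M_b\qquad(a\le l\le b,\ 0<t\le\rho).
\end{equation}

Let $\varphi$ be the Taylor polynomial of $f$ at $0$ of degree $2D-1$. Define $\kappa$ and $K_{ij}$ by \eqref{eq:K} in the lifted variables, and let
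\begin{equation}\label{eq:AE}
A_{ij}=\kappa-K_{ij}=\Pi_x\kappa+\Pi_yQ_x\kappa,\qquad E_{ij}=(f-\varphi)(\tau).
\end{equation}
A polynomial of degree at most $d$ in $\hat x$, or in $\hat y$, belongs to $\mathcal P_d$. Exchanging $(i,x)$ with $(j,y)$ applies the isometry $(z,s,t)\mapsto(-z,t,s)$ to both lifts, and $\Pi$ is equivariant under isometries. So $K$ and $A$ are symmetric, and $A$ has order $d$.

When $d=0$ we have $h(\|x-y\|)-A^0_{ij}=K_{ij}+Q_xQ_yE_{ij}$. Centering does not increase $L^2$ norms, so we may then replace $A$ by $A^0$ and $E_{ij}$ by $Q_xQ_yE_{ij}$.

\paragraph{Proof of (a).}
Use Lemma \ref{lem:two} with $m=2D$ and $\mathcal C=\R^{n+2}$. Since $\kappa$ has degree less than $m$ in each variable, $\Lambda_2=\Lambda_3=0$. By \eqref{eq:M}, for $l\ge D$, every fixed $L^q$ norm of $\varphi^{(l)}(\tau)$ is $O(\lambda\rho^{2D-l})$. The term of \eqref{eq:mixed} with $l=a+b-e$ is at most a constant times
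\[
\rho^{-l}|\varphi^{(l)}(\tau)|\,\|\hat y\|^{a-e}\|\hat x\|^{b-e}\cdot\|U(\hat x)\|\|V(\hat y)\|.
\]
By independence, $\|U(\hat x)\|\|V(\hat y)\|$ has unit $L^2$ norm. H\"older's inequality bounds the expectation of the term by
\[
O(\lambda\rho^{2D-2l+a+b-2e})=O(\lambda\rho^{2D-a-b})=O(\lambda).
\]

\paragraph{Proof of (b).}
The function $W(y)=1+|\beta(y)|+(\|\bar y\|-\rho)_+$ has bounded moments. Fix $y$, and take norms with respect to $x$ and the auxiliary variables of \eqref{eq:terms}. The argument of $\varphi^{(l)}$ and the factors $\pi$ are combinations, with bounded coefficients, of values $\tau(x',y')$. Here $x'$ has law $\mu_i$, and $y'$ is either $y$ or an independent point with law $\mu_j$. By \eqref{eq:tau}, their $L^q$ norms are $O(W)$. In the factors $\ip{\xi_a}{\eta_b}/\rho$ the terms in $\alpha$ and $\beta$ cancel, so these factors have $L^q$ norms $O(1+\|\bar y\|/\rho)=O(1+W/\rho)$.

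Treating each monomial of $\varphi$ separately, we obtain
\[
\|K_{ij}(\cdot,y)\|_q\lesssim M_D(1+W/\rho)^D+W^{2D}\sum_{D<l<2D}M_l.
\]
With $t=\min(W^{2D},\rho)\ge1$, inequality \eqref{eq:LK} gives $M_l\lesssim M_D/t+t^DM_{2D}$ for $D<l<2D$. Together with \eqref{eq:M}, this yields
\[
\|K_{ij}(\cdot,y)\|_q\lesssim M_D(1+W^{2D}/\rho)^D+M_{2D}W^{4D^2}\lesssim\sigma+\lambda W^{4D^2}.
\]

\paragraph{Proof of (c).}
For $|\tau|\le\rho/4$, Taylor's formula gives $|f-\varphi|\lesssim\lambda\tau^{2D}$. For all $\tau$, we have $|f(\tau)-f(0)|\le\|h'\|_\infty|r-\rho|\le2\|h'\|_\infty|\tau|$. By \eqref{eq:LK} with $t=1$, the nonconstant coefficients of $\varphi$ are $O(\|h'\|_\infty+\lambda)$. Hence $|f-\varphi|\lesssim(\|h'\|_\infty+\lambda)(1+|\tau|)^{2D}$ everywhere. The claim follows from \eqref{eq:tail} and the Cauchy--Schwarz inequality.

\subsection{The spherical case}\label{sec:sph}

Now let $\rho=\sqrt n$, let $\tau=\ip xy/\rho$, and let $\mathcal C$ be the ball bounded by $S$. For a unit vector $u$, the function $\ip ux$ has mean $O(1)$ and exponential tails under every $\mu_i$. So $\tau$ has bounded moments, even given $y$, and \eqref{eq:tail} holds. The improvement over the general case comes from the next lemma, which replaces the trivial factor $\rho^a$ by its square root.

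\begin{lemma}\label{lem:mom}
If $x\sim\mu_i$ and $U$ is a fixed symmetric tensor of order at least $a$, then $\|U[x^{\otimes a}]\|_2\lesssim\rho^{a/2}\|U\|$.
\end{lemma}
\begin{proof}
We use induction on $a$, the case $a=0$ being trivial. By summing over the free indices, we may assume that $U$ has order $a$. Let $P(x)=U[x^{\otimes a}]$. Lemma \ref{lem:jet} with $m=a+1$ and the induction hypothesis give $\|P-\E P\|_2\lesssim\rho^{(a-1)/2}\|U\|$. Also $|\E P|\le\|U\|\|\E x^{\otimes a}\|$. Finally, $\|\E x^{\otimes a}\|^2=\E\ip x{x'}^a\lesssim\rho^a$, where $x'$ is an independent copy of $x$.
\end{proof}

On $S\times S$ we have $h(\|x-y\|)=f(\tau)$, where $f(\tau)=h(\sqrt{2n-2\rho\tau})$ and $f^{(l)}(\tau)=(-\rho)^lh_l(r)$. Fix a smooth function $\chi$ supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Define $\varphi$ on $\R$ by requiring that $\varphi=f$ on $[-\rho/4,\rho/4]$ and that $\varphi^{(D)}(\tau)=\chi(\tau/\rho)f^{(D)}(\tau)$. Then
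\begin{equation}\label{eq:phi}
\|\varphi^{(l)}\|_\infty\lesssim\sigma\qquad(D\le l\le4d+1).
\end{equation}
Define $K_{ij}$, $A_{ij}$ and $E_{ij}$ by \eqref{eq:K} and \eqref{eq:AE}, without any lifting. Again $A$ has order $d$, and it may be replaced by $A^0$ if $d=0$.

\paragraph{Proof of (a).}
Use Lemma \ref{lem:two} with $m=2d+1$. By \eqref{eq:mixed}, \eqref{eq:phi}, the Cauchy--Schwarz inequality and Lemma \ref{lem:mom},
\[
\Lambda_1\lesssim\sigma\max_{a,b,e}\rho^{-(a+b-e)}\rho^{(a-e)/2}\rho^{(b-e)/2}
=\sigma\max_{a,b}\rho^{-(a+b)/2}\le\sigma\rho^{-D}.
\]

Next, $G_U(y)=\rho^{-a}\E_x\varphi^{(a)}(\tau)U(x)[y^{\otimes a}]$. Differentiate $m$ times along unit vectors at a point $y\in\mathcal C$, and consider a term in which $e$ derivatives fall on the polynomial. The polynomial contributes $O(\rho^{a-e}\|U(x)\|)$. Each of the other $m-e$ derivatives contributes a factor $\ip xu/\rho$. The derivative of $\varphi$ has order between $D$ and $a+m\le4d+1$. Hence $\Lambda_2\lesssim\sigma\rho^{-m}$.

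For $\Lambda_3$ we must bound $\rho^{-m}\|QH\|_q$, where
\[
H(y)=\varphi^{(m)}(\ip{x/\rho}y)\ip{u_1}y\cdots\ip{u_m}y,\qquad\|x/\rho\|\le1.
\]
If $d=0$, then $\|QH\|_q\le2\|H\|_q\lesssim\sigma$. If $d\ge1$, then $m+D\le4d+1$, and we apply \eqref{eq:Qformula}. Each resulting term is a derivative of $\varphi$ covered by \eqref{eq:phi}, times $O(1)$ linear forms of norm at most one evaluated at $y^*$ or at some $\eta_l$. These have bounded moments, so again $\|QH\|_q\lesssim\sigma$.

Thus $n^{d/2}(\Lambda_2+\Lambda_3)\lesssim\sigma\rho^{d-m}=\sigma\rho^{-D}=\lambda$, which proves (a).

\paragraph{Proof of (b).}
Fix $y\in S$. If $d\ge1$, then $2D\le4d+1$, and all factors $\pi$ in \eqref{eq:terms} have bounded moments. So $\|K_{ij}(\cdot,y)\|_q\lesssim\sigma$. If $d=0$, then $K_{ij}$ is obtained by centering $\varphi(\tau)-\varphi(0)$ in both variables. This function is $O(\sigma|\tau|)$, and the same bound follows.

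\paragraph{Proof of (c).}
The difference $f-\varphi$ vanishes for $|\tau|\le\rho/4$. As before, $|f(\tau)-f(0)|\le2\|h'\|_\infty|\tau|$, and \eqref{eq:LK} gives $|f^{(l)}(0)|\lesssim\|h'\|_\infty+\sigma$ for $1\le l\le D$. Hence $|f-\varphi|\lesssim(\|h'\|_\infty+\sigma)(1+|\tau|)^D$. By \eqref{eq:tail},
\[
\|E_{ij}\|_2\lesssim(\|h'\|_\infty+\sigma)e^{-\Omega(\rho)}\lesssim\varepsilon_h+\lambda.
\]
This completes the proof of Proposition \ref{prop:dec}.

\subsection{Sample size}

In this subsection, $x_1,\dots,x_N$ are independent points of an arbitrary probability space $(\mathcal X,\mu)$.

\begin{proposition}\label{prop:sample}
Let $q=128$ and let $K\in L^q(\mu\otimes\mu)$ be symmetric. Suppose that
\[
\|T_Kg\|_q\le\lambda\|g\|_{q'},\qquad\|K(\cdot,y)\|_{16}\le\sigma+\lambda W(y)
\]
for all $g$ and $y$, where $\|W\|_{16}=O(1)$. Then $\rms{\off K(X)}\lesssim\lambda+\sigma/\sqrt N$.
\end{proposition}

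The proof uses the next lemma twice. Its method, which controls order statistics over nets of sparse vectors and recurses on the size of the support, is adapted from the work of Gu\'edon, Litvak, Pajor and Tomczak-Jaegermann on Gram matrices \cite{GLPT}.

Fix $p\ge2$, disjoint sets $I_1,\dots,I_p\subset\{1,\dots,N\}$, and a measurable function $b$ on $\mathcal X^p$. For vectors $v_l\in\R^{I_l}$, let
\[
\mathcal B(v_1,\dots,v_p)=\sum_{s_1\in I_1,\dots,s_p\in I_p}b(x_{s_1},\dots,x_{s_p})\,v_1(s_1)\cdots v_p(s_p).
\]
Let $\|\mathcal B\|$ be the supremum of $|\mathcal B|$ over the Euclidean unit balls. Given $l$ and $v=(v_{l'})_{l'\ne l}$, summing over all indices except the $l$-th defines a function $F_v$ on $\mathcal X$, with
\[
\mathcal B(v_1,\dots,v_p)=\sum_{s\in I_l}v_l(s)F_v(x_s).
\]
Let $\Gamma$ be the supremum of $\|F_v\|_{8p}$ over all $l$ and all $v$ in the unit balls. It depends on the sample, and we assume that it is finite.

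\begin{lemma}\label{lem:tensor}
We have $\|\mathcal B\|\lesssim\sqrt N\,\Gamma\,\Xi$ for a random variable $\Xi$ with $\E\Xi^4=O(1)$. The constants depend only on $p$.
\end{lemma}
\begin{proof}
We may assume that $N$ is a power of two. Define $\epsilon$ by $1-p^2\epsilon=2^{-1/8}$. For $m=1,2,4,\dots,N$, put $L=N/m$ and $m'=\lceil m/2\rceil$. A vector is $m$-sparse if it has at most $m$ nonzero entries. For each subset of $I_l$ of size $\min(m,|I_l|)$, take an $\epsilon$-net of the unit ball of vectors supported there. For each $l$, these nets have at most $\binom Nm(3/\epsilon)^m\le(CL)^m$ points in total.

Say that a number $\theta>0$ \emph{fails at scale $m$} if, for some $l$ and some tuple $v$ of net points, at least $m'$ indices $s\in I_l$ satisfy
\[
|F_v(x_s)|>\theta L^{1/4}\|F_v\|_{8p}.
\]
For fixed $v$, the function $F_v$ is independent of $(x_s)_{s\in I_l}$. By Markov's inequality and a union bound, failure has probability at most
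\[
p\,(CL)^{(p-1)m}\binom N{m'}(\theta L^{1/4})^{-8pm'}\le\big(C'\theta^{-8p}/L\big)^{m'}.
\]
Here we used $m\le2m'$ and $\binom N{m'}\le(6L)^{m'}$. Being at most one, this probability is also at most $C'\theta^{-8p}/L$. Let $\Xi$ be the infimum of the numbers that fail at no scale. Summing over $L$ gives $\mathbb P(\Xi>\theta)\le2C'\theta^{-8p}$, so $\E\Xi^4=O(1)$.

Let $\mathcal B_m$ be the supremum of $|\mathcal B|$ over $m$-sparse vectors in the unit balls, so that $\mathcal B_{1/2}=0$ and $\mathcal B_N=\|\mathcal B\|$. Take $m$-sparse vectors $v_1,\dots,v_p$ in the unit balls, and fix $l$. Choose a tuple $\tilde v$ of net points such that, for $l'\ne l$, the difference $v_{l'}-\tilde v_{l'}$ is $m$-sparse and has norm at most $\epsilon$.

At most $m'-1\le m/2$ indices $s\in I_l$ satisfy $|F_{\tilde v}(x_s)|>\Xi L^{1/4}\Gamma$. Let $v_l'$ be the restriction of $v_l$ to these indices. The vector $v_l-v_l'$ is $m$-sparse, lies in the unit ball, and has $\ell^1$ norm at most $\sqrt m$. Therefore, replacing $v_l$ by $v_l'$ changes $\mathcal B(v_1,\dots,v_p)$ by at most
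\[
\sqrt m\,\Xi L^{1/4}\Gamma+(p-1)\epsilon\mathcal B_m,
\]
where the second term accounts for the passage to $\tilde v$. Doing this successively for $l=1,\dots,p$ makes all the vectors $m/2$-sparse. By the choice of $\epsilon$,
\[
\mathcal B_m\le2^{1/8}\big(\mathcal B_{m/2}+p\sqrt N L^{-1/4}\,\Xi\,\Gamma\big).
\]
Iterating gives $\mathcal B_N\le p\sqrt N\,\Xi\,\Gamma\sum_{a\ge0}2^{(a+1)/8-a/4}$, and the series converges.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
For $v\in\R^N$ let $G_v=\sum_sv(s)K(\cdot,x_s)$, and put
\[
H=\max_{\|v\|\le1}\|G_v\|_{16},\qquad M=\max_s\|K(\cdot,x_s)\|_{16}.
\]
The second hypothesis gives $(\E M^4)^{1/4}\lesssim\sigma+\lambda N^{1/4}$.

We first bound $H$. Assign each index independently and uniformly to one of sixteen sets $I_1,\dots,I_{16}$, and write $\E_I$ for the average over this choice. For each partition, apply Lemma \ref{lem:tensor} with $p=16$ and
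\[
b(y_1,\dots,y_{16})=\int\prod_lK(z,y_l)\,d\mu(z).
\]
Here $F_v=T_Kg$, where $g$ is a product of fifteen functions $G_{v_l}$. Since $\|g\|_{q'}\le\|g\|_{16/15}\le H^{15}$, we have $\Gamma\le\lambda H^{15}$.

Fix the sample and a vector $v$ attaining $H$, and let $v_l$ be its restriction to $I_l$. Then $16G_{v_l}=G_v+\zeta_l$, where
\[
\zeta_l=\sum_s(16\cdot\mathbf 1_{s\in I_l}-1)\,v(s)K(\cdot,x_s).
\]
For fixed $l$, the random coefficients are independent, bounded and centered. Khintchine's inequality, followed by the triangle inequality in $L^8$, gives
\[
\E_I\|\zeta_l\|_{16}^{16}\lesssim\int\Big(\sum_sv(s)^2K(z,x_s)^2\Big)^8d\mu(z)\le M^{16}.
\]
Expand $16^{16}\mathcal B(v_1,\dots,v_{16})=\int\prod_l(G_v+\zeta_l)\,d\mu$. The term with no $\zeta_l$ equals $H^{16}$. Bounding the others by H\"older's inequality, we get
\[
H^{16}\lesssim\sqrt N\lambda H^{15}\,\E_I\Xi+M(H+M)^{15}.
\]
Considering the cases $H\le M$ and $H>M$ shows that $H\lesssim M+\lambda\sqrt N\,\E_I\Xi$. Hence $(\E H^4)^{1/4}\lesssim\sigma+\lambda\sqrt N$.

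Now split the indices at random into two sets $I_1$ and $I_2$. The matrix $\off K(X)$ is four times the average of its $I_1\times I_2$ block, padded with zeros. Apply Lemma \ref{lem:tensor} with $p=2$ and $b=K$, for which $\Gamma\le H$. With the new variables $\Xi$, we obtain $\|\off K(X)\|\lesssim N^{-1/2}H\,\E_I\Xi$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

We can now finish the proof of Theorem \ref{thm:main}. Let $\mathcal X$ be the space of labelled points $(i,x)$, with the law given by the mixture, and take $K$ from Proposition \ref{prop:dec}. By (a), the $L^q$ norm of $T_Kg$ on each component is at most a constant times $\lambda\sum_jw_j\|g\|_{L^{q'}(\mu_j)}\le\lambda\|g\|_{q'}$. By (b), the second hypothesis of Proposition \ref{prop:sample} holds, up to a constant, with $W(j,y)=(\sum_iw_iW_{ij}(y)^{16})^{1/16}$. Hence
\[
\rms{\off K(X)}\lesssim\lambda+\sigma/\sqrt N.
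\]
For any kernel $E$, bounding the operator norm by the Frobenius norm gives
\begin{equation}\label{eq:frob}
\rms{\off E(X)}\le\max_{i,j}\|E_{ij}\|_2.
\end{equation}
With (c), this proves both matrix bounds. The bounds on the integral operators follow from (a) with $q=2$ and from (c). \qed

\subsection{Proof of Corollary \ref{cor:zero}}

The diagonal entries of $\Phi_h(X)-A^0(X)$ are at most $4\|h\|_\infty/N$ in absolute value. Since $r^2h_2=h''-h'/r$, we have $c_{h,0}\le2c_h$. Landau's inequality on $[R,\infty)$ gives $s_{h,0}^2\le4\|h\|_\infty c_h$, so $s_{h,0}/\sqrt N\le c_h+\|h\|_\infty/N$. This proves the first bound. In the spherical case $s'_{h,0}\le\|h'\|_\infty$ and $R^2=n-O(1)$, so $\varepsilon_h\lesssim\|h'\|_\infty/\sqrt n$. The second bound follows. \qed

\section{Proof of Theorem \ref{thm:stair}}

In setting (i), $h_l(r)$ is a constant times $r^{1-2l}$, so $c_{h,d-1}\lesssim\gamma n^{-d/2}$. In setting (ii), $|h_l|\le(t/\sqrt n)^l$, so $s'_{h,d-1}\lesssim\gamma$. In both, $\varepsilon_h\lesssim\gamma n^{-d/2}$. By Theorem \ref{thm:main} at order $d-1$, the operator $T$ is within $O(\gamma n^{-d/2})$ of an operator of rank $O(n^{d-1})$. This gives the upper bound on $\sigma_m(T)$.

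For the lower bound, translate $\mu$ in setting (i) so that its mean is zero. We claim that
\begin{equation}\label{eq:low}
h(\|x-y\|)=\gamma'n^{-d/2}\ip xy^d+P(x,y)+E(x,y),
\end{equation}
where $|\gamma'|=\Theta(\gamma)$, the kernel $P$ has rank $O(n^{d-1})$, and $\|E\|_2\lesssim\delta\gamma$. Here $\delta=n^{-1/2}$ in setting (i), and $\delta=t$ in setting (ii).

In setting (ii), this is Taylor's formula for the cosine at $\pi/4$. In setting (i), write $\|x-y\|=\rho\sqrt{1+2\tau/\rho}$, with $\tau$ as in \eqref{eq:tau}. The function $\sqrt{1+u}$ differs from its Taylor polynomial of degree $d$ by $O(|u|^{d+1})$ on all of $[-1,\infty)$. This gives $\|E\|_2\lesssim\rho^{-d}$. When the powers of $\tau$ are expanded, every term except the multiple of $\ip xy^d$ is a multiple of some $\alpha(x)^a\beta(y)^b\ip xy^l$ with $l<d$, and so has rank at most $n^{d-1}$. The claim follows.

The operator with kernel $\ip xy^d$ is positive semidefinite and has rank at most $n^d$. Its trace is $\E\|x\|^{2d}\ge c_1n^d$, and the sum of its squared eigenvalues is $\E\ip xy^{2d}\lesssim n^d$. The eigenvalues below $c_1/2$ contribute at most half of the trace. By the Cauchy--Schwarz inequality, at least $4c_2n^d$ eigenvalues are at least $c_1/2$, for some constant $c_2>0$.

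Let $m=\lceil c_2n^d\rceil$. For large $n$, we have $3m\le4c_2n^d$ and the rank of $P$ is less than $m$. Weyl's inequalities applied to \eqref{eq:low} then give
\[
\sigma_m(T)\ge\frac{c_1}2|\gamma'|n^{-d/2}-\frac{\|E\|_2}{\sqrt m}.
\]
This is $\Omega(\gamma n^{-d/2})$ once $\delta$ is small enough, which proves the first statement.

Finally, let $A$ have rank at most $cn^d/2$, and let $K(x,y)=h(\|x-y\|)-A(x,y)$. Then $T_K$ has $\Omega(n^d)$ singular values of size $\Omega(\gamma n^{-d/2})$. Thus $\|T_K\|=\Omega(\gamma n^{-d/2})$ and $\|K\|_2=\Omega(\gamma)$. A row of $\off K(X)$ has expected squared norm $(N-1)\|K\|_2^2/N^2$, which gives the lower bound $\Omega(\gamma/\sqrt N)$.

For the other term, take unit functions $f,g$ with $\ip f{T_Kg}=\|T_K\|$. Let $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Put $u(s)=f(x_s)\mathbf 1_{s\le N_1}$ and $v(s)=g(x_s)\mathbf 1_{s>N_1}$. As $u$ and $v$ are independent,
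\[
\frac{N_1N_2}N\|T_K\|=\E\ip u{\off K(X)\,v}\le\sqrt{N_1N_2}\,\rms{\off K(X)}.
\]
Hence $\rms{\off K(X)}=\Omega(\|T_K\|)$. \qed

\section{Proof of Theorem \ref{thm:block}}

We use the notation of Section \ref{sec:sph} with $d=0$, so that $\|\varphi'\|_\infty\lesssim\|h'\|_\infty$. Let $F(x)=\E_y\varphi(\ip xy/\rho)$. Its derivative along a unit vector $u$ is at most $\|\varphi'\|_\infty\E|\ip uy|/\rho\lesssim\|h'\|_\infty/\sqrt n$. By concentration, its standard deviation obeys the same bound.

The function $\E_yh(\|x-y\|)$ differs from $F$ by at most $\|(f-\varphi)(\tau)\|_2\lesssim\|h'\|_\infty/\sqrt n$ in $L^2$, and its mean is $B_{ij}$. The same holds with $x$ and $y$ exchanged. By \eqref{eq:A0},
\[
\|A^0_{ij}-B_{ij}\|_2\lesssim\|h'\|_\infty/\sqrt n.
\]
Both claims now follow from the spherical case of Theorem \ref{thm:main}. For the first, we use \eqref{eq:frob} and bound the diagonal by $2\|h\|_\infty/N$. For the second, we use that a constant kernel has rank at most one. \qed

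\section{Proof of Theorem \ref{thm:cluster}}

Concentration and the bound on the means give $\|\Sigma_i\|=O(1)$. For a symmetric matrix $U$, the gradient of $x^TUx$ therefore has $L^2(\mu_i)$ norm $O(\|U\|_F)$. Lemma \ref{lem:jet} with $m=2$ gives
\begin{equation}\label{eq:quad}
\|\ip U{xx^T-\Sigma_i}\|_{L^q(\mu_i)}\lesssim\|U\|_F.
\end{equation}
Write $xx^T=V(x)+Z(x)$, where $V(x)$ is the orthogonal projection of $xx^T$ on the span $\mathcal V$ of $\Sigma_1,\dots,\Sigma_k$. By \eqref{eq:quad}, and since $\dim\mathcal V\le k$,
\begin{equation}\label{eq:VZ}
\E_{\mu_i}\|V(x)-\Sigma_i\|_F^2=O(1),\qquad\|\ip U{Z(x)}\|_q\lesssim\|U\|_F.
\end{equation}

Let $K(x,y)=\ip{Z(x)}{Z(y)}$. By \eqref{eq:VZ} and duality, $\|T_Kg\|_q\lesssim\|\E gZ\|_F\lesssim\|g\|_{q'}$. Moreover,
\[
\|K(\cdot,y)\|_{16}\lesssim\|y\|^2\lesssim n+(\|y\|-C\sqrt n)_+^2,
\]
and the last term has bounded moments for a suitable constant $C$. Proposition \ref{prop:sample} gives $\rms{\off K(X)}\lesssim\eta$, where $\eta=1+n/\sqrt N$.

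Let $G$ be the matrix with entries $\ip{V(x_s)}{V(x_t)}/N$. It is positive semidefinite of rank at most $k$, and $\Phi=\off G+\off K(X)$. Its largest diagonal entry is at most a constant times
\[
\frac1N\Big(n+\sum_s\|V(x_s)-\Sigma_{i(s)}\|_F^2\Big),
\]
whose expectation is $O(n/N+1)$. Thus $\E\|\Phi-G\|\lesssim\eta$.

By Weyl's inequalities, the eigenvalues discarded in step 2 have absolute value at most $\|\Phi-G\|$. So $\|\Phi_+-G\|\le2\|\Phi-G\|$. For positive semidefinite matrices one has $\|\Phi_+^{1/2}-G^{1/2}\|^2\le\|\Phi_+-G\|$, see \cite[Theorem X.1.1]{Bh}. As the difference of the square roots has rank at most $2k$,
\begin{equation}\label{eq:sqrt}
\E\|\Phi_+^{1/2}-G^{1/2}\|_F^2\lesssim\eta.
\end{equation}

The rows of $(NG)^{1/2}$ have the same Gram matrix as the $V(x_s)$. They are therefore the images of the $V(x_s)$ under a linear isometry from $\mathcal V$ into $\R^N$. Let $z_i$ be the image of $\Sigma_i$, so that the $z_i$ are at least $\Delta\sqrt n$ apart. Let $p_s$ be the rows of $(N\Phi_+)^{1/2}$, and put $\delta=\frac1N\sum_s\|p_s-z_{i(s)}\|^2$. By \eqref{eq:VZ} and \eqref{eq:sqrt}, $\E\delta\lesssim\eta$.

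Let $\hat z_s$ be the center that the algorithm assigns to $p_s$. The optimal $k$-means cost is at most $N\delta$, so
\[
\frac1N\sum_s\|\hat z_s-z_{i(s)}\|^2\lesssim\delta.
\]
Call an index $s$ \emph{good} if $\|\hat z_s-z_{i(s)}\|<\Delta\sqrt n/2$, and \emph{bad} otherwise. The expected fraction of bad indices is $O(\eta/(n\Delta^2))$. Good indices from different components have different centers, and there are only $k$ centers. So if every component contains a good index, all good indices are correctly classified, up to a permutation of the labels.

Otherwise some component $i$ has no good index. Then either the fraction of bad indices is at least $w_i/2$, or this component has fewer than $w_iN/2$ points. By the Markov and Chebyshev inequalities, these events have probabilities $O(\eta/(n\Delta^2))$ and $O(1/N)$. Since $\Delta=O(1)$, the second bound is dominated by the first. The expected fraction of misclassified points is thus $O(\eta/(n\Delta^2))$, which is the stated bound. \qed

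\begin{thebibliography}{99}
\bibitem{AFW} E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.} 50, 2022.
\bibitem{Ad} R. Adamczak. A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, 2015.
\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{AR} A. Amini and Z. Razaee. Concentration of kernel matrices with application to kernel spectral clustering. \emph{Ann. Statist.} 49, 2021.
\bibitem{BKRTV} A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084.
\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BX} M. Boedihardjo and Y. Xie. Mixture and separation of log-concave measures. arXiv:2607.17368.
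\bibitem{CD} D. Cohen-Steiner and A. C. De Vitis. Spectral properties of radial kernels and clustering in high dimensions. arXiv:1906.10583.
\bibitem{DWY} K. Donhauser, M. Wu and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. \emph{ICML}, 2021.
\bibitem{EK} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem{FM} Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. arXiv:1507.05343.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{GS} F. G\"otze and H. Sambale. Higher order concentration in presence of Poincar\'e-type inequalities. In \emph{High Dimensional Probability VIII}, 2019.
\bibitem{GLPT} O. Gu\'edon, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. arXiv:1509.02322.
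\bibitem{JV} H. Jia and S. Vempala. Robustly clustering a mixture of Gaussians. arXiv:1911.11838.
\bibitem{KC} A. Kammoun and R. Couillet. Covariance discriminative power of kernel clustering methods. \emph{Electron. J. Stat.} 17, 2023.
\bibitem{KRM} C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.
\bibitem{KNH} D. Kogan, S. Nandy and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.
\bibitem{Lo} C. Louart. A calculus of scalar maximally monotone operators for aggregation and tail control. arXiv:2402.08206, including its earlier versions.
\bibitem{PWZ} P. Pandit, Z. Wang and Y. Zhu. Universality of kernel random matrices and kernel regression in the quadratic regime. Preprint, 2024.
\bibitem{Ve} R. Verf\"urth. A note on polynomial approximation in Sobolev spaces. \emph{M2AN Math. Model. Numer. Anal.} 33, 1999.
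\end{thebibliography}

\end{document}
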